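# The Exponent of the PTAS for $r$-Gathering on Trees and Spiders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max $r$-gathering problem asks to assign $n$ users to some of $m$ facilities so that every facility in use receives at least $r$ users and the longest assignment is as short as possible. Kumabe and Maehara gave a $(1+\epsilon)$-approximation on trees in time $(n+m)^{O(1/\epsilon)}$. We study how far this exponent can be lowered.

For every fixed $0<\epsilon\le 1$, we give an algorithm on trees with running time $\tilde O(m\,n^{\lfloor 1/\epsilon\rfloor+1})$. We then prove two conditional lower bounds, which allow any polynomial dependence on $m$. For $\epsilon<1/2$, the exponent of $n$ is at least $\lceil 1/\epsilon\rceil-1$, unless the dependence on the target in Bellman's Subset Sum algorithm can be improved polynomially. For $\epsilon<1/4$, it is at least $\lceil 1/\epsilon\rceil-3$, unless CNF-SAT with unbounded clause width can be solved exponentially faster than by exhaustive search. On spiders, for $\epsilon<2/5$, we achieve the exponent $\lceil 1/\epsilon-3/2\rceil$ and show that it is exactly optimal under the Subset Sum assumption.

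**Keywords:** $r$-Gathering Problem; Tree; Polynomial-Time Approximation Scheme; Conditional Lower Bound

## 1 Introduction

### 1.1 Background and Motivation

An instance of the *min-max $r$-gathering problem* consists of $n$ users $\mathcal U$ and $m$ facilities $\mathcal F$ in a metric space, together with an integer $r$. A solution opens some facilities and sends every user to one of them, so that each open facility receives at least $r$ users. Its cost is the largest distance travelled by a user. The constraint models services that need a minimum attendance, and clusters that must be large enough to keep their members anonymous.

In general metrics, the best ratio achievable in polynomial time is $3$ unless P = NP [5]. On a line, the problem is solvable in polynomial time [4]. A *spider* is a union of paths, called legs, with a common endpoint. Ahmed, Nakano and Rahman [3] gave a parameterized algorithm for spiders, and Kumabe and Maehara [12] proved that this case is NP-hard.

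For trees, Kumabe and Maehara [11] gave a polynomial-time approximation scheme (PTAS) and observed that there is no FPTAS unless P = NP. Their dynamic programming (DP) table has about $n^{16/\epsilon}$ entries per vertex. The table given for spiders in [13] has about $n^{4/\epsilon}$ entries. See [10] for a recent overview of related problems.

### 1.2 Our Contribution

We ask which exponent is needed for a given accuracy. Let $\gamma_{\rm tree}(\epsilon)$ be the infimum of all $c$ such that a deterministic $(1+\epsilon)$-approximation on trees runs in $n^c m^{O(1)}$ time. Define $\gamma_{\rm spider}(\epsilon)$ in the same way. Lower bounds on these quantities also apply to running times of the form $(n+m)^c$.

Throughout, $\epsilon>0$ is fixed, and $\tilde O$ hides a power of $\log(n+m)$ that depends on $\epsilon$. Our first result is unconditional.

**Theorem 1.** *For $\epsilon\le1$, the min-max $r$-gathering problem on a tree has a $(1+\epsilon)$-approximation algorithm that runs in $\tilde O(m\,n^{\lfloor1/\epsilon\rfloor+1})$ time.*

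Each of our lower bounds uses one of the following assumptions.

- **Subset Sum hypothesis.** For no $\delta>0$ can Subset Sum with $M$ items and target $\tau$ be solved in $\tau^{1-\delta}M^{O(1)}$ time. Bellman's algorithm [7] takes $O(\tau M)$ time.
- **CNF hypothesis.** For no $\delta>0$ can satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses of *arbitrary width* be decided in $2^{(1-\delta)\nu}\mu^{O(1)}$ time.

The first hypothesis was derived from the bounded-width SETH in [1] and from the Set Cover Conjecture in [9]. Recent preprints refute those two conjectures (see [8, 14]), and we assume neither of them. To our knowledge, the Subset Sum hypothesis itself remains open. The CNF hypothesis is called Weak SETH in [14], where it is listed as not ruled out by the new algorithms.

**Theorem 2.** *Under the Subset Sum hypothesis, $\gamma_{\rm tree}(\epsilon)\ge\lceil1/\epsilon\rceil-1$ for all $\epsilon<1/2$. Under the CNF hypothesis, $\gamma_{\rm tree}(\epsilon)\ge\lceil1/\epsilon\rceil-3$ for all $\epsilon<1/4$.*

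Thus the optimal exponent is $1/\epsilon+O(1)$ under either hypothesis, and it is within $1$ of $1/\epsilon$ under the first. We do not close this last gap on trees. On spiders, the bounds coincide.

**Theorem 3.** *Let $\epsilon<2/5$ and $k=\lceil1/\epsilon-3/2\rceil$. The problem on a spider has a $(1+\epsilon)$-approximation algorithm that runs in $\tilde O(m^3n^k)$ time. Under the Subset Sum hypothesis, $\gamma_{\rm spider}(\epsilon)=k$.*

For example, ratio $9/7$ is attainable on spiders with exponent $2$, while every smaller ratio conditionally needs exponent at least $3$. In all our results, $r$ is part of the input.

The hardest part is Theorem 1. We round distances on a very fine grid, so a DP state has far more than $1/\epsilon$ coordinates. We keep only $\lfloor1/\epsilon\rfloor+1$ numbers exactly and keep a few significant bits of the others. Rounding the numbers in a tree DP is a known technique, due in particular to Lampis [15], but it usually violates size constraints slightly. We show that here the permitted increase in distance absorbs all the errors, so every open facility still receives $r$ users.

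### 1.3 Organization

Section 2 treats trees. Subsection 2.1 proves all the lower bounds, Subsections 2.2–2.4 prove Theorem 1, and Subsection 2.5 discusses the remaining gap. Section 3 gives the algorithm for spiders.

## 2 Near-Optimal PTAS for min-max $r$-Gathering on Tree

The input is a rooted tree $T$ with nonnegative edge lengths and $O(n+m)$ vertices. We assume $1\le r\le n$ and count arithmetic operations on lengths at unit cost. We write $\operatorname{dist}$ for the tree metric and $T_v$ for the subtree rooted at $v$. The *depth* of a point is its distance from the root.

Suppose that each facility $f$ may serve a set $\Gamma(f)$ of users, and let $\Gamma(S)=\bigcup_{f\in S}\Gamma(f)$. By Hall's theorem, $S$ is the set of open facilities of some solution if and only if

$$\Gamma(S)=\mathcal U\qquad\text{and}\qquad|\Gamma(S')|\ge r|S'|\ \text{ for all }S'\subseteq S.\tag{1}$$

In that case, augmenting paths find an assignment in $O(mn^2)$ time.

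### 2.1 Hardness of the Problem

In *grouped Subset Sum*, we are given a target $\tau$, a list of $M$ items from $\{1,\dots,\tau\}$, and some disjoint nonempty sets of items, called groups. We seek a set of items that has sum $\tau$ and meets every group. Subset Sum is the case with no groups.

The next lemma uses Behrend's convexity argument [6] to enforce consistency, an idea applied to Subset Sum in [1].

**Lemma 4.** *If grouped Subset Sum can be solved in $O(\tau^{1-\delta}M^{c})$ time for some constants $0<\delta<1$ and $c\ge 1$, then the CNF hypothesis fails.*

**Proof.** Let $q$ be a large constant, and pad $\nu$ to a multiple of $q^2$. Split the variables into $q$ equal blocks. Put $B=2^{\nu/q^2}$ and regard an assignment to a block as a vector $x\in\{0,\dots,B-1\}^q$. Let
$$\chi(x)=(1,x,\|x\|^2),\qquad\bar\chi=(1,B,\dots,B,qB^2).$$

We first define the items as vectors. Each block has $q+3$ coordinates, on which the target is $(1,\mu\bar\chi)$. For each block and each assignment $x$ to it, create the following items, which are zero outside that block.

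- For each clause that $x$ satisfies, create $(0,\chi(x))$ and put it in the group of that clause.
- For each $j\in\{0,\dots,\mu\}$, create a *selector* $(1,\mu\bar\chi-j\chi(x))$, which belongs to no group.

A satisfying assignment gives a solution with one item per clause and one selector per block.

Conversely, a solution contains exactly one selector for each block, say with parameters $(x,j)$. The chosen clause items $x_1,x_2,\dots$ of that block satisfy $\sum_s\chi(x_s)=j\chi(x)$. Hence there are $j$ of them and $\sum_s\|x_s-x\|^2=0$, so all of them equal $x$. Since every group is met, the selectors define a satisfying assignment.

Now pack the vectors into integers. A coordinate with target entry $w$ gets radix $(\mu+q)w+1$. Add a most significant digit, equal to $1$ in every item and to $\mu+q$ in the target. A set with the target sum then has at most $\mu+q$ items. No entry of an item exceeds the corresponding target entry, so no carries occur.

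We obtain $\tau=2^{(1+2/q)\nu}\mu^{O(1)}$ and $M=O(\mu2^{\nu/q})$. It remains to choose $q$ so that $(1-\delta)(1+2/q)+c/q<1$. ∎

In the next reduction, each leg makes a choice, and the choices are subject to nested budget constraints that are forced to be tight. This outline comes from the NP-hardness proof in [12, 13]. The new point is that a single leg encodes a whole vector, so almost every distance level carries one coordinate.

**Proposition 5.** *Fix an integer $D\ge2$ and $0<\delta\le1$. Suppose that an algorithm with ratio less than $1+1/\rho$ runs in $n^{D-\delta}m^{O(1)}$ time, in one of these settings:*

- *(a) on spiders, with $\rho=D+\frac12$;*
- *(b) on trees, with $\rho=D$;*
- *(c) on trees, with $\rho=D+2$.*

*Then Subset Sum can be solved in $\tau^{1-\delta/D}M^{O(1)}$ time. In case (c), so can grouped Subset Sum.*

**Proof.** Let $\kappa$ be the number of groups, so $\kappa=0$ in cases (a) and (b).

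*From numbers to vectors.* We split the numbers into digits and guess the carries, as in [2]. Write item $\ell$ as a vector $a^\ell$ of $D$ digits in base $B=\lfloor\tau^{1/D}\rfloor+1$. Enumerate all integer vectors $t$ with $0\le t_i<MB$ and $\sum_it_iB^i=\tau$. There are at most $M^D$ of them, because $t_0,\dots,t_{i-1}$ determine $t_i$ modulo $B$. For each $t$, we must decide whether some set $X$ of items meets every group and satisfies $\sum_{\ell\in X}a^\ell=t$.

We rewrite all vectors, including $t$, with coordinates $0,\dots,d$, and choose a parameter $\sigma$.

- (a) Put $d=D$ and $\sigma=\frac12$. Append a zero coordinate $a_d$.
- (b) Put $d=D-1$ and $\sigma=1$. Replace $a_0$ by $a_0+a_d$.
- (c) Put $d=D+1$ and $\sigma=1$. Insert zero coordinates $a_1$ and $a_d$, and multiply all vectors by $\kappa+1$.

These changes preserve the solutions. In every case $\rho=d+\sigma\ge2$, $d\ge1$ and $a_d\le a_0$. Define the linear forms
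$$\pi_i(a)=a_0+\dots+a_i,\qquad\Pi(a)=\sum_{i=0}^{d-1}\pi_i(a),$$
$$e(a)=\Pi(a)+a_d,\qquad\lambda(a)=\pi_{d-1}(a)+\Pi(a)-a_d.$$
They are nonnegative on the items and on $t$.

*The instance.* Choose $r=M^{O(1)}B$ so large that every number of the form $r-(\cdots)$ below is positive. For each item $a=a^\ell$, attach a leg to the root. It carries facilities $F^\ell,G^\ell,H^\ell$ at depths $\sigma,\rho,3\rho$, respectively, and the following users.

| Name | Number | Depth |
|---|---|---|
| stock users, for each $0\le i<d$ | $a_i$ | $i$ |
| witnesses | $r-\pi_{d-1}(a)-e(a)$ | $\rho+\sigma$ |
| bonus users | $e(a)$ | $2\rho$ |
| own users of $H^\ell$ | $r$ | $3\rho$ |

For each $0\le i<d$, add a leg with a facility $Z_i$ at depth $\rho-i$ and $r-t_i$ own users at depth $\rho+1$. Add one more leg with $\lambda(t)$ *reserve users* at depth $d$. This completes case (a), and the result is a spider.

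In case (b), attach a branch to each item leg at depth $\frac12$, with $2a_d$ *side users* at depth $\rho$. Put a facility $Z_*$ at the root. On a new leg, put $r-2(\sum_\ell a^\ell_d-t_d)$ own users of $Z_*$ at depth $\rho$.

In case (c), merge the initial segments of length $\frac12$ of the legs in each group. At the end of the shared segment, attach a branch with one user at depth $\rho$, the *guard* of the group.

*If $X$ exists, there is a solution of cost at most $\rho$.* Assign the users as follows.

- For $\ell\notin X$, the facility $G^\ell$ takes the stock users, witnesses and bonus users of $\ell$. These are exactly $r$ users.
- For $\ell\in X$, the facility $F^\ell$ takes the witnesses and side users of $\ell$, and $\lambda(a^\ell)$ reserve users. These are exactly $r$ users. Each guard also goes to some $F^\ell$ with $\ell\in X$ in its group.
- Each $H^\ell$ takes its own users and, if $\ell\in X$, the bonus users of $\ell$.
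- Each $Z_i$ takes its own users and the $t_i$ remaining stock users of depth $i$.
- In case (b), $Z_*$ takes its own users and the remaining side users, which are $r$ in total.

*If there is a solution of cost less than $\rho+1$, then $X$ exists.* Say that a facility *sees* the users at distance less than $\rho+1$ from it. The following list is complete.

- $Z_i$ sees its own users and all stock users of depth at most $i$.
- $G^\ell$ sees the stock users, witnesses and bonus users of $\ell$, and all stock users of depth $0$.
- $F^\ell$ sees all stock and reserve users, the witnesses and side users of $\ell$, and the guard of its group, if any.
- $H^\ell$ sees its own users and the bonus users of $\ell$.
- $Z_*$ sees its own users and all stock, reserve and side users.

For paths through the root, this is checked by adding depths. The critical remaining distances are below, and each is at least $\rho+1$.

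| Pair | Distance |
|---|---|
| $F^\ell$ and its bonus users; $H^\ell$ and its witnesses | $2\rho-\sigma$ |
| $G^\ell$ and its side users or guard | $2\rho-1$ |
| $G^\ell$ and the own users of $H^\ell$ | $2\rho$ |
| $F^\ell$ and a witness of another item of its group | $\rho+1$ |
| $G^\ell$ and a stock user of depth $i\ge2$ of another item of its group | $\rho+i-1$ |

The last row suffices because case (c) has no stock users of depth $1$.

Let $X$ be the set of $\ell$ for which $F^\ell$ is open. The witnesses force $G^\ell$ to be open for $\ell\notin X$. The guards force $X$ to meet every group. Every $Z_i$, and $Z_*$ if present, is forced open by its own users. Put $\Delta=\sum_{\ell\in X}a^\ell-t$.

The *surplus* of a set of open facilities is the number of users it sees minus $r$ times its size. Every surplus is nonnegative. For $i<d$, the set $\{G^\ell:\ell\notin X\}\cup\{Z_0,\dots,Z_i\}$ has surplus $\pi_i(\Delta)$. Hence
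$$\pi_i(\Delta)\ge0\qquad(0\le i<d).\tag{2}$$

Take this set for $i=d-1$ and add all $F^\ell$ with $\ell\in X$. The surplus is now at most
$$\pi_{d-1}(\Delta)+\lambda(t)-\sum_{\ell\in X}\lambda(a^\ell)+\kappa=\Delta_d-\Pi(\Delta)+\kappa.$$
All entries of $\Delta$ are multiples of $\kappa+1$, so $\Pi(\Delta)\le\Delta_d$.

In cases (a) and (c), we have $\Delta_d=0$. In case (b), add $Z_*$ as well. Counting its own users and the remaining side users shows that the surplus is at most $\Delta_d-\Pi(\Delta)-2\Delta_d$. So in every case $\Pi(\Delta)\le-|\Delta_d|$. Together with (2), this forces $\Delta_d=0$ and $\pi_i(\Delta)=0$ for all $i<d$. Therefore $\Delta=0$.

The assumed algorithm thus decides whether $X$ exists. Each instance has $n=M^{O(1)}\tau^{1/D}$ and $m=O(M)$, which gives the claimed time. ∎

Case (b) with $D=\lceil1/\epsilon\rceil-1$ proves the first part of Theorem 2. Case (c) with $D=\lceil1/\epsilon\rceil-3$, together with Lemma 4, proves the second. Case (a) with $D=\lceil1/\epsilon-3/2\rceil$ proves the lower bound in Theorem 3. In each application, $D\ge2$ and $\epsilon<1/\rho$.

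### 2.2 Algorithm. Part 1: Binary Search and Rounding Distance

We follow the outer structure of [11]. It suffices to design a procedure that, given $b$, either fails or returns a solution of cost at most $(1+\epsilon)b$, and never fails when $\mathrm{OPT}\le b$. Indeed, $\mathrm{OPT}$ is one of the $nm$ user–facility distances. Binary search among them finds a successful value whose predecessor fails or does not exist, and this value is at most $\mathrm{OPT}$. The case $b=0$ is trivial.

Let $k=\lfloor1/\epsilon\rfloor+1\ge2$. Since $1/k<\epsilon$, there is a constant integer $h\ge2$ such that $L=kh$ satisfies
$$\frac{L+h}{L-3}\le1+\epsilon.$$

Put $\theta=b/(L-3)$. As in [11], replace the depth $y$ of every vertex by $\lfloor y/\theta\rfloor$, and let $\operatorname{dist}'$ be the resulting metric. A distance is the sum of two depths minus twice a third, so $|\theta\operatorname{dist}'-\operatorname{dist}|\le2\theta$. Our task becomes:

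> If the rounded instance has a solution of cost less than $L$, find one of cost at most $L+h-2$.

Shorten every edge longer than $L+h$ to that length, which does not affect the task. Subdivide the edges into unit edges and contract those of length zero. At each vertex, combine its users, facilities and child edges by a balanced binary tree with edges of length zero. After deleting empty subtrees, we have $O(n+m)$ nodes of three kinds:

- a *leaf*, which holds one user or one facility;
- a *step node*, which has one child at distance $1$;
- a *join node*, which has two children at distance $0$.

A downward path contains at most $J=O(\log(n+m))$ consecutive join nodes, where $J\ge1$. A join node is *branching* if the subtrees of both its children contain facilities. There are $m-1$ branching nodes. For the rest of this section, $T$ and $\operatorname{dist}$ refer to this tree.

### 2.3 Algorithm. Part 2: Rounding Profiles

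We first express the Hall inequalities in (1) by a recursion. A *profile* is a function $g:\mathbb Z\to\mathbb Z$ that is constant on $x\le0$ and constant on $x\ge L$. Let $Eg$ be the profile with
$$(Eg)(x)=\min\{g(x-1),g(x),g(x+1)\}\qquad(0\le x\le L).$$
For all integers $x,y$ with $|x-y|\le1$, we have
$$(Eg)(x)\le g(y).\tag{3}$$

Given $S\subseteq\mathcal F$, define the *exact profile* $g_v$ of each node as follows.

- At a user, $g_v(x)$ is $1$ for $x<L$ and $0$ otherwise.
- At a facility in $S$, $g_v(x)$ is $-r$ for $x\le0$ and $0$ otherwise. At any other facility, $g_v=0$.
- At a step node with child $w$, $g_v=Eg_w$.
- At a join node, $g_v$ is the sum of the profiles of the children.

**Lemma 6.** *Let $S$ be the set of open facilities of a solution of cost less than $L$. Then $g_{\rm root}\ge0$. Moreover, $-n\le g_v\le n$ and $g_v(L)=0$ for every node $v$.*

**Proof.** A *labeling* of $T_v$ is a map $\psi$ from its nodes to $\{0,\dots,L\}$ such that $|\psi(w)-\psi(w')|\le\operatorname{dist}(w,w')$ for all $w,w'$. Its value is
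$$\#\{u\in\mathcal U\cap T_v:\psi(u)<L\}-r\cdot\#\{f\in S\cap T_v:\psi(f)=0\}.$$
By induction, for $0\le x\le L$, the number $g_v(x)$ is the minimum value of a labeling with $\psi(v)=x$. Since $r|S|\le n$, we get $|g_v|\le n$.

In a labeling of the whole tree, every user assigned to a facility with label $0$ has label less than $L$. Hence $g_{\rm root}\ge0$. A labeling of $T_v$ with $\psi(v)=L$ extends by the constant $L$ to the whole tree without changing its value, so $g_v(L)\ge0$. The constant labeling $L$ gives equality. ∎

We now define an approximate sum of profiles. Put
$$\eta=\frac1{2h(L+h)J},\qquad\eta'=\frac{\eta}{2h}.$$
Let $q$ be the least integer with $2^{1-q}\le\eta'$. For an integer $z$, let $z^-\le z\le z^+$ be the nearest integers with at most $q$ significant binary digits. Then $|z^\pm-z|\le\eta'|z|$.

Write $z_j(g)=g(j+1)-g(j)$. Call $g$ *bounded* if $|g|\le n$ and $g(L)=0$. A bounded profile has two summaries:

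- its *shape*, the list of pairs $(z_j(g)^-,z_j(g)^+)$ for $0\le j<L$;
- its *checkpoint vector*, $(g(0),g(h),\dots,g((k-1)h))\in[-n,n]^k$.

The number of shapes is $O(2^q\log(n+m))^L=\tilde O(1)$.

For bounded $g_1,g_2$, we define $g=g_1\oplus g_2$. At multiples of $h$, let $g=g_1+g_2$. In each block $\{ih,\dots,(i+1)h-1\}$ with $0\le i<k$, let the *pivot* $p$ be the first index $j$ that maximizes $|z_j(g_1)^-|+|z_j(g_2)^-|$. For the other indices $j$ of the block, set
$$z_j(g)=\begin{cases}z_j(g_1)^++z_j(g_2)^+&\text{if }j<p,\\ z_j(g_1)^-+z_j(g_2)^-&\text{if }j>p.\end{cases}$$
The values $g(ih)$ and $g((i+1)h)$ then determine $z_p(g)$.

**Lemma 7.** *The profile $g=g_1\oplus g_2$ has the following properties.*

1. *It is determined by the two shapes and the sum of the two checkpoint vectors.*
2. *$g\ge g_1+g_2$, with equality at all multiples of $h$.*
3. *For every $j\in\mathbb Z$, there are $\xi_j^1,\xi_j^2\in[-\eta,\eta]$ such that $z_j(g)=(1+\xi_j^1)z_j(g_1)+(1+\xi_j^2)z_j(g_2)$.*

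**Proof.** Property 1 is immediate from the definition.

For $ih\le x\le p$, we obtain $g(x)$ from $g(ih)$ by adding differences that were rounded up. For $p<x\le(i+1)h$, we obtain it from $g((i+1)h)$ by subtracting differences that were rounded down. This proves property 2.

Let $w_j=|z_j(g_1)|+|z_j(g_2)|$. Property 3 says that the error $|z_j(g)-z_j(g_1)-z_j(g_2)|$ is at most $\eta w_j$. Outside the blocks, all differences vanish. At a non-pivot index, the error is at most $\eta'w_j$. By the choice of the pivot, every $j$ in its block satisfies $w_j\le\frac{1+\eta'}{1-\eta'}w_p\le2w_p$. The signed errors in a block sum to zero, so the error at $p$ is at most $2h\eta'w_p=\eta w_p$. ∎

To *trim* a profile $g$, reject it if $g(L)<0$ or $\min g<-n$. Otherwise, lower all values above $n$ to $n$, and set the values at $x\ge L$ to $0$. The result is bounded and is at most $g$.

The *rounded profiles* $\tilde g_v$ of $S$ follow the same recursion as the exact ones, with one change: at a branching node, we trim the profiles of the two children and combine them by $\oplus$. We say that $S$ *passes* if nothing is rejected and $\tilde g_{\rm root}\ge0$.

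**Lemma 8.** *The set of open facilities of any solution of cost less than $L$ passes.*

**Proof.** We show $\tilde g_v\ge g_v$ by induction. Both $E$ and addition are monotone. By Lemma 6, a profile that is at least $g_v$ is not rejected, and it is still at least $g_v$ after trimming. Lemma 7(2) handles $\oplus$. Thus $\tilde g_{\rm root}\ge g_{\rm root}\ge0$. ∎

The key step is the converse, which holds with a slightly larger distance and no loss in $r$.

**Lemma 9.** *If $S$ passes, then every nonempty $S'\subseteq S$ has at least $r|S'|$ users within distance $L+h-2$.*

**Proof.** For each node $v$, let
$$\phi(v)=\min\{\operatorname{dist}(v,S'),\,L+h-1\}-(h-1)\ \in[1-h,L].$$
We will average $\tilde g_v$ over the window $\phi(v),\dots,\phi(v)+h-1$, with weights chosen to cancel the rounding errors.

Let $c_i^*=1-i/h$. Call a vector $c=(c_0,\dots,c_h)$ *good* if $c_0=1$, $c_h=0$, and $|c_i-c_i^*|\le1/(2h)$ for all $i$. A good vector is nonincreasing, so
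$$\langle g,c\rangle_v=\sum_{i=0}^{h-1}(c_i-c_{i+1})\,g(\phi(v)+i)$$
is a convex combination of values of $g$. For any $0\le a<h$, summation by parts gives
$$\langle g,c\rangle_v=g(\phi(v)+a)+\sum_{i=1}^{h-1}\bigl(c_i-\mathbf 1_{i\le a}\bigr)\,z_{\phi(v)+i-1}(g).\tag{4}$$

Starting from $c^{\rm root}=c^*$, we assign a good vector $c^v$ to every node so that, at every internal node,
$$\langle\tilde g_v,c^v\rangle_v\le\sum_{w\text{ child of }v}\langle\tilde g_w,c^w\rangle_w.\tag{5}$$
We first describe the assignment and then check that the vectors stay good. Write $c=c^v$.

*Join nodes.* Both children have the same value of $\phi$ as $v$. If $v$ is not branching, give $c$ to both children. Then (5) holds with equality.

Suppose that $v$ is branching, and let $g_1,g_2$ be the trimmed profiles of its children $w_1,w_2$. The window contains a multiple of $h$, say $\phi(v)+a$. With the numbers from Lemma 7(3), set
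$$c_i^{w_s}=c_i+\xi^s_{\phi(v)+i-1}\bigl(c_i-\mathbf 1_{i\le a}\bigr)\qquad(1\le i<h,\ s=1,2).$$
Each entry changes by at most $\eta$. Identity (4) and Lemma 7 give
$$\langle g_1\oplus g_2,c\rangle_v=\langle g_1,c^{w_1}\rangle_{w_1}+\langle g_2,c^{w_2}\rangle_{w_2}.$$
Trimming only lowers a profile, so (5) follows.

*Step nodes.* Let $w$ be the child and $s=\phi(w)-\phi(v)\in\{-1,0,1\}$. Set, coordinatewise,
$$c^w=\begin{cases}\min(c,c^*)&\text{if }s=1,\\ c^*&\text{if }s=0,\\ \max(c,c^*)&\text{if }s=-1.\end{cases}$$

Draw $U$ uniformly from $(0,1]$. Let $I$ be the number of $i\in\{1,\dots,h-1\}$ with $c_i\ge U$, and define $I'$ from $c^w$ in the same way. Then $\langle g,c\rangle_v$ is the expectation of $g(\phi(v)+I)$, and $\langle g,c^w\rangle_w$ is the expectation of $g(\phi(w)+I')$.

Since $c$ is good, $c_{i+1}\le c_i^*\le c_{i-1}$. Hence $c_{i+1}\le c_i^w\le c_{i-1}$, and so $|I-I'|\le1$. Moreover, $I'\le I$ if $s=1$, and $I'\ge I$ if $s=-1$. In all three cases, $\phi(v)+I$ and $\phi(w)+I'$ differ by at most $1$. Taking expectations in (3) proves (5).

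*The vectors stay good.* We argue by induction along a downward path. The positive deviation $\max_i(c^v_i-c_i^*)$ is zero at the root and after each step with $s\ge0$. It is unchanged by a step with $s=-1$, and it grows by at most $\eta$ at a join node.

Since $\phi\in[1-h,L]$, at most $L+h-1$ successive steps have $s=-1$. So at most $(L+h)J$ join nodes have been passed since the deviation was last set to zero. It is therefore at most $(L+h)J\eta=1/(2h)$. The negative deviation is bounded symmetrically, using the steps with $s\le0$.

*Conclusion.* Since $S$ passes, (5) yields
$$0\le\langle\tilde g_{\rm root},c^*\rangle_{\rm root}\le\sum_{v\text{ leaf}}\langle\tilde g_v,c^v\rangle_v.$$
A facility in $S'$ has $\phi=1-h$ and contributes exactly $-r$. Any other facility contributes at most $0$. A user at distance at least $L+h-1$ from $S'$ has $\phi=L$ and contributes $0$. Any other user contributes at most $1$. The claim follows. ∎

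### 2.4 Dynamic Programming

We look for a set $S$ that passes and has a facility at distance less than $L$ from every user. By Lemma 8, such a set exists if there is a solution of cost less than $L$. By Lemma 9 and (1), any such set gives a solution of cost at most $L+h-2$.

To check coverage, we keep two numbers at each node $v$, both capped at $L$.

- $\alpha_v$ is the distance from $v$ to $S\cap T_v$. It equals $L$ if this set is empty.
- $\beta_v$ is the largest distance from $v$ to a user of $T_v$ that has no facility of $S\cap T_v$ at distance less than $L$. It equals $-\infty$ if there is no such user.

A step node adds $1$ to both numbers, up to the cap. At a join node with child values $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$, we have $\alpha_v=\min(\alpha_1,\alpha_2)$. The number $\beta_v$ is the maximum of those $\beta_s$ for which $\beta_s+\alpha_{3-s}\ge L$.

Let $\mathtt{DP}[v]$ be the set of triples $(\alpha_v,\beta_v,\tilde g_v)$ over all choices of $S\cap T_v$ that cause no rejection. We seek a triple at the root with $\beta=-\infty$ and $\tilde g\ge0$.

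*Branching nodes.* Trim the entries of the two child tables, and divide each table into $\tilde O(1)$ classes according to $(\alpha,\beta)$ and shape. For each pair of classes, compute all sums of their checkpoint vectors. This is a sumset of two subsets of $[-n,n]^k$, and it takes $\tilde O(n^k)$ time by the fast Fourier transform. By Lemma 7(1), each sum determines an entry of $\mathtt{DP}[v]$, and all entries arise in this way. In particular, the table has $\tilde O(n^k)$ entries.

*Other nodes.* A facility leaf has two entries. A subtree without facilities has one entry, and all these entries take $O(n+m)$ time to compute. Each remaining node has exactly one child whose subtree contains a facility. These nodes form at most $2m-1$ downward paths.

A node on such a path applies a fixed map to $(\alpha,\beta)$. It also either applies $E$ to the profile or adds a fixed profile. Both operations have the form
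$$g\longmapsto\Bigl(x\mapsto\min_{0\le y\le L}\bigl(A(x,y)+g(y)\bigr)\Bigr)$$
for a matrix $A$ of constant size, and such maps compose by $(\min,+)$ matrix multiplication. We compose the maps along every path in $O(n+m)$ total time. We then apply each composite map once to the table below its path.

The total time is $\tilde O(mn^k)$. Tracing back one entry takes a scan of the relevant tables, so we can recover $S$ within the same bound. Computing the assignment takes $O(mn^2)$ time, and binary search adds a logarithmic factor. This proves Theorem 1.

### 2.5 The Remaining Gap

Let $\epsilon<1/2$, and suppose that $1/\epsilon$ is not an integer. Under the Subset Sum hypothesis, we have shown that $k-1\le\gamma_{\rm tree}(\epsilon)\le k$.

For fixed shapes, $g_1\oplus g_2$ is monotone in the sum of the checkpoint vectors. The induction in Lemma 8 needs only an entry that has the correct $(\alpha,\beta)$ and dominates the exact profile. So for each pair of classes and each value of the first $k-1$ coordinates, it is enough to keep the largest last coordinate. Computing these maxima is a $(\max,+)$-convolution of length $O(n^{k-1})$.

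An almost-linear-time algorithm for that convolution would therefore give $\gamma_{\rm tree}(\epsilon)\le k-1$. Consequently, any hypothesis that gives a lower bound above $k-1$ also gives a polynomially superlinear lower bound for $(\max,+)$-convolution.

## 3 Matching Algorithm for min-max $r$-Gathering on Spider

We now prove the upper bound in Theorem 3. Let $k=\lceil1/\epsilon-3/2\rceil\ge2$. We use the binary search of Subsection 2.2 and scale the lengths so that $b=k+\frac32$. Then $b+1\le(1+\epsilon)b$.

### 3.1 Structure of Solutions

Root the spider at its center and write $y(\cdot)$ for depth. Assign any objects at the center to an arbitrary leg, and order the users of each leg by depth. Let $B_j$ be the set of users of depth at most $j$.

A facility is *near* if $y(f)\le b$, and *far* otherwise. A near facility has *class*
$$j(f)=\lfloor b-y(f)\rfloor+1\in\{1,\dots,k+2\}.$$
For a near facility $f$ on leg $\ell$, let
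$$\Gamma(f)=B_{j(f)}\cup\{u\in\ell:y(u)\le y(f)+b\}.$$
For a far facility, let $\Gamma(f)$ consist of the users within distance $b$. These all lie on its own leg.

In both cases, $\Gamma(f)$ contains every user within distance $b$ of $f$, and only users within distance $b+1$. So it suffices to find an *admissible* solution, in which each $f$ serves only users of $\Gamma(f)$, whenever one exists.

The last part of the next lemma is a version of an exchange argument from [3].

**Lemma 10.** *If an admissible solution exists, there is one with the following properties. Here $f_0$ is an open near facility of least depth, if there is any.*

1. *No open facility other than $f_0$ has class $k+2$.*
2. *Each leg has at most one open near facility other than $f_0$.*
3. *On each leg, the users served by near facilities form a prefix.*

**Proof.** Take a solution with as few open facilities as possible. No open $f$ has $\Gamma(f)$ covered by the other open facilities, since otherwise we could close it.

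A facility of class $k+2$ has depth at most $\frac12$, so its set $\Gamma$ equals $B_{k+2}$. This proves property 1. If $f,f'\ne f_0$ are open near facilities on one leg with $y(f)\le y(f')$, then $\Gamma(f)\subseteq\Gamma(f_0)\cup\Gamma(f')$. This proves property 2.

Suppose that $u$ precedes $u'$ on a leg, that $u$ goes to a far facility $f$, and that $u'$ goes to a near facility $f'$. Then $u\in\Gamma(f')$. Also $u'\in\Gamma(f)$, because
$$y(f)-b\le y(u)\le y(u')\le2b<y(f)+b.$$
Repeatedly exchanging such pairs gives property 3. ∎

Let $P_\ell$ be the set of $p$ such that the users of $\ell$ after the first $p$ can be admissibly gathered at far facilities. On a line, we may assume that the facilities serve consecutive intervals of users, in order. A DP over suffixes of the user and facility lists therefore computes all $P_\ell$ in $O(mn^2)$ time.

Let $A$ be a candidate set of open near facilities. The set $\Gamma(A)\cap\ell$ is a prefix of the users of $\ell$. Let $p_\ell$ be the largest element of $P_\ell$ that is at most $|\Gamma(A)\cap\ell|$, and reject $A$ if there is none. Let $W$ consist of the first $p_\ell$ users of every leg. By (1), $A$ extends to an admissible solution with property 3 if and only if $|W\cap\Gamma(A')|\ge r|A'|$ for all $A'\subseteq A$.

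To separate this condition by legs, define
$$g_\ell(j)=\min_{A'}\Bigl(\bigl|W\cap\ell\cap(B_j\cup\Gamma(A'))\bigr|-r|A'|\Bigr),$$
where $A'$ ranges over the subsets of $A\cap\ell$ whose members have class at most $j$. The condition is equivalent to
$$\sum_\ell g_\ell(j)\ge0\qquad(1\le j\le k+2).\tag{6}$$
Indeed, the sum in (6) is the minimum of $|W\cap(B_j\cup\Gamma(A'))|-r|A'|$ over all $A'\subseteq A$ with classes at most $j$. If the largest class in $A'$ equals $j$, then $B_j\subseteq\Gamma(A')$.

### 3.2 Dynamic Programming

We test $A=\emptyset$ directly. Otherwise, we guess $f_0$ and the other open near facility on its leg, if any. There are $O(m^2)$ guesses.

Every other leg $\ell$ has the following *options*: open no near facility, or open one of class at most $k+1$ and depth at least $y(f_0)$. The guess and the option determine $p_\ell$ and $g_\ell$. We discard options for which $p_\ell$ does not exist, and we reject the guess if some leg has no option left.

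**Lemma 11.** *On each such leg, either one option maximizes all coordinates of $g_\ell$ simultaneously, or every option satisfies $g_\ell(k+1)=g_\ell(k+2)$.*

**Proof.** Let $a_j=|B_j\cap\ell|$. For an option, put $q=p_\ell$ if it opens no facility, and $q=p_\ell-r$ otherwise. In the first case, $g_\ell(j)=\min(a_j,q)$ for all $j$.

If the option opens $f$, then $y(f)>\frac12$. Hence $\Gamma(f)$ contains $B_{k+2}\cap\ell$, and therefore all of $W\cap\ell$. It follows that $g_\ell(j)=\min(a_j,p_\ell)$ for $j<j(f)$, and $g_\ell(j)=\min(a_j,q)$ for $j\ge j(f)$.

Thus every option satisfies $\min(a_j,q)\le g_\ell(j)\le a_j$, and the first inequality is an equality for $j\ge k+1$. If some option has $q\ge a_{k+1}$, an option with the largest $q$ maximizes every coordinate. Otherwise, every option has $g_\ell(k+1)=g_\ell(k+2)=q$. ∎

Fix the best option on each leg that has one. The constraints (6) for $j=k+1$ and $j=k+2$ now differ only by a constant, so we keep the stronger of the two. This leaves $k+1$ constraints.

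Process the remaining legs one at a time. For each vector of partial sums in the first $k$ constraints, store the largest attainable partial sum in the last constraint. The positive contributions to any constraint total at most $n$. So partial sums never exceed $n$, and those below $-n$ can be discarded. The table therefore has $O(n^k)$ entries.

Each remaining leg contains a facility, so these legs have $O(m)$ options in total. One guess takes $O(mn^k)$ time. Including all guesses, the recovery of the assignment and the binary search, the running time is $\tilde O(m^3n^k)$. Together with Proposition 5(a), this proves Theorem 3.
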